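# A Short Convergence Proof for Personalized Over-the-Air Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao and Yener bound the stationarity error of the personalized models in their over-the-air algorithm PROAR-PFed by four error terms. As printed, their inequality is false, so it cannot be proved verbatim. We make four corrections and show by explicit examples that none can be omitted. We then prove the corrected theorem from one identity and the usual descent step. The identity groups the channel noise with the personalized gradient, to which it is orthogonal. This removes the need to estimate the distance between global models, dispenses with two hypotheses, and lowers the factor $T^2$ in the channel noise error to $2T$.

## 1. Introduction

In federated learning (FL) [1], devices train a common model by repeatedly sending updates to a parameter server (PS). Over-the-air FL [2] lets the wireless channel add these updates. The sum is corrupted by receiver noise and by errors in the channel state information (CSI).

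Personalized FL also trains one model per device. In Ditto [3], a quadratic penalty ties this model to the global one. For strongly convex losses, convergence then passes from the global model to the personalized models. Reference [4] carries that analysis to over-the-air aggregation.

Reconfigurable intelligent surfaces (RIS) can improve the channels used for aggregation [5]. Mao and Yener [6] give each device its own RIS and state a convergence bound for non-convex personalized objectives [6, Theorem 1], with a proof outline. The bound reappears as [7, Theorem 2], with the proof deferred to an appendix. We did not have access to that appendix, so our comparison of proofs rests on the outline and on the form of the bound.

In this paper, we correct that theorem and give a short proof of a stronger form of the corrected statement. The tools are standard: the descent estimate for stochastic gradient descent (SGD) of Ghadimi and Lan [8], and the additivity of independent noise variances. Comparing the current global model with a reference model follows [3, 6], and is related to the analysis of biased SGD [9]. Our contributions are the grouping of terms in (5), the corrections, and the examples in Section 5.

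## 2. System Model

We use the model of [6]. There are $m$ devices with losses $F_i:\mathbb R^d\to\mathbb R$ and weights $\alpha_i\ge0$ summing to one. Let $\mathbf w^*$ denote a minimizer of $\sum_i\alpha_iF_i$. For $\lambda\ge 0$, the personalized objective of device $i$ and its gradient in $\mathbf v$ are

$$
R_i(\mathbf v;\mathbf w)=F_i(\mathbf v)+\frac\lambda2\|\mathbf v-\mathbf w\|^2,\qquad
\nabla R_i(\mathbf v;\mathbf w)=\nabla F_i(\mathbf v)+\lambda(\mathbf v-\mathbf w).\tag{1}
$$

In round $t=0,\dots,T-1$, device $j$ transmits $\mathbf x_t^j$ and the PS receives $\sum_jh_t^j\mathbf x_t^j+\mathbf z_t$. The gain $h_t^j$ includes the direct and reflected paths. The noise $\mathbf z_t\sim\mathcal N(\mathbf 0,\sigma_c^2\mathbf I_d)$ is independent of earlier rounds and of the channels and samples of round $t$. The downlink is error-free.

Device $j$ knows an estimate $\widehat h_t^j$, and we write $\rho_t^j=h_t^j/\widehat h_t^j$. We assume $\mathbb E|\rho_t^j|^2<\infty$, since these moments appear in the bound. A complex gain may act on a real vector through its real part, or by pairing coordinates into complex symbols. We use only $\|\rho\mathbf x\|\le|\rho|\,\|\mathbf x\|$.

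## 3. Algorithm Design

We recall the parts of PROAR-PFed that enter the analysis. The initial models and the PS scaling factors $\beta_t>0$ are deterministic.

In round $t$, device $j$ first chooses its RIS phases and a number of local steps $\tau_t^j\ge1$. The rules for these choices play no role below. It then runs $\tau_t^j$ SGD steps on $F_j$ from $\mathbf w_t$ with learning rate $\eta$, and transmits the displacement multiplied by $\beta_t\alpha_j/(\tau_t^j\widehat h_t^j)$. The PS divides the received signal by $\beta_t$. If $\bar{\mathbf g}_t^j$ is the average of the $\tau_t^j$ stochastic gradients, the global update is

$$
\mathbf w_{t+1}=\mathbf w_t-\eta\sum_{j=1}^m\alpha_j\rho_t^j\bar{\mathbf g}_t^j+\frac{\mathbf z_t}{\beta_t}.\tag{2}
$$

Device $i$ also takes $\tau_v$ personalized SGD steps,

$$
\mathbf v^i_{t,k+1}=\mathbf v^i_{t,k}-\eta_v\big(\nabla F_i(\mathbf v^i_{t,k},\xi^i_{t,k})+\lambda(\mathbf v^i_{t,k}-\mathbf w_t)\big),\tag{3}
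$$

where $\mathbf v^i_{t,0}=\mathbf v^i_t$ and $\mathbf v^i_{t+1}=\mathbf v^i_{t,\tau_v}$. Every SGD step uses a fresh sample.

## 4. Convergence Analysis

The assumptions are those of [6]. They hold for every device and at all points.

**Assumption 1.** $\|\nabla F_i(\mathbf x)-\nabla F_i(\mathbf y)\|\le L\|\mathbf x-\mathbf y\|$, with $L>0$.

**Assumption 2.** $\mathbb E\nabla F_i(\mathbf x,\xi)=\nabla F_i(\mathbf x)$ and $\mathbb E\|\nabla F_i(\mathbf x,\xi)-\nabla F_i(\mathbf x)\|^2\le\sigma^2$.

**Assumption 3.** $\mathbb E\|\nabla F_i(\mathbf x,\xi)\|^2\le G^2$.

Set

$$
M=\sqrt{2L^2+2\lambda^2},\qquad c=\eta_v-\frac M2\eta_v^2,\qquad \frac1{\bar\beta^2}=\frac1T\sum_{t=0}^{T-1}\frac1{\beta_t^2}.
$$

The optimization error and the global model update error of [6] are

$$
\mathcal E_{\rm opt}=\frac{2}{T\tau_vc}\sum_{s=0}^{T-1}\mathbb E\big[R_i(\mathbf v_s^i;\mathbf w_s)-R_i(\mathbf v_{s+1}^i;\mathbf w_s)\big],
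$$

$$
\mathcal E_{\rm glob}=\frac{2\lambda^2mG^2\eta^2}{T}\sum_{s=0}^{T-1}(T-s)\sum_{l=s}^{T-1}\sum_{j=1}^m\alpha_j^2\,\mathbb E|\rho_l^j|^2 .
$$

Here we take full expectations of the random terms in [6]. We also omit its nonnegative summand $l=T$, which only strengthens our result.

**The printed statement and its correction.** For $\eta\le1/L$, $\eta_v\le1/M$ and $T\ge4$, Theorem 1 of [6] asserts

$$
\min_t\mathbb E\|\nabla R_i(\mathbf v_t^i;\mathbf w^*)\|^2\le M\eta_v^2\sigma^2+\mathcal E_{\rm opt}+\lambda^2T^2\frac{\sigma_c^2}{\bar\beta^2}+\mathcal E_{\rm glob}.\tag{4}
$$

(Its display has $\beta$, which we read as the $\bar\beta$ defined directly below it.) We make four corrections.

- **(C1)** The reference model is the returned model $\mathbf w_T$, in place of $\mathbf w^*$.
- **(C2)** The first term is divided by $c$, as the second already is.
- **(C3)** The minimum runs over all personalized iterates $\mathbf v_{t,k}^i$, including those inside a round.
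- **(C4)** The per-coordinate noise power $\sigma_c^2$ is replaced by the total power $d\sigma_c^2$.

Section 5 shows that any three of these leave (4) false. Since $2T\le T^2$ for $T\ge 2$, the following theorem implies (4) with all four.

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\eta>0$, $0<\eta_v\le1/M$ and $T\ge1$. Then every device $i$ satisfies*

$$
\min_{\substack{0\le s<T\\0\le k<\tau_v}}\mathbb E\|\nabla R_i(\mathbf v_{s,k}^i;\mathbf w_T)\|^2\le
\underbrace{\frac{M\eta_v^2\sigma^2}{c}}_{\text{statistical error }\mathcal E_{\rm stat}}+\ \mathcal E_{\rm opt}\ +
\underbrace{2\lambda^2T\frac{d\sigma_c^2}{\bar\beta^2}}_{\text{channel noise error }\mathcal E_{\rm ch}}+\ \mathcal E_{\rm glob}.
$$

*Proof.* Drop the index $i$ and put $\mathbf a_{s,k}=\nabla R(\mathbf v_{s,k};\mathbf w_s)$. By (1) and (2),

$$
\nabla R(\mathbf v_{s,k};\mathbf w_T)=\Big(\mathbf a_{s,k}-\lambda\sum_{l=s}^{T-1}\frac{\mathbf z_l}{\beta_l}\Big)+\lambda\eta\sum_{l=s}^{T-1}\sum_{j=1}^m\alpha_j\rho_l^j\bar{\mathbf g}_l^j.\tag{5}
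$$

Each $\mathbf z_l$ is centered and independent of the terms before it in the bracket. The bracket therefore has second moment

$$
\mathbb E\|\mathbf a_{s,k}\|^2+\lambda^2\sum_{l=s}^{T-1}\frac{d\sigma_c^2}{\beta_l^2}\le\mathbb E\|\mathbf a_{s,k}\|^2+\frac{\mathcal E_{\rm ch}}2 .
$$

The double sum in (5) has $m(T-s)$ terms. Given $\rho_l^j$ and $\tau_l^j$, the average $\bar{\mathbf g}_l^j$ has second moment at most $G^2$, by Assumption 3 and convexity. Applying $\|\sum_{r=1}^n\mathbf x_r\|^2\le n\sum_r\|\mathbf x_r\|^2$ to the two parts of (5), and then to the double sum, gives

$$
\mathbb E\|\nabla R(\mathbf v_{s,k};\mathbf w_T)\|^2\le2\,\mathbb E\|\mathbf a_{s,k}\|^2+\mathcal E_{\rm ch}+2\lambda^2mG^2\eta^2(T-s)\sum_{l=s}^{T-1}\sum_{j=1}^m\alpha_j^2\,\mathbb E|\rho_l^j|^2.\tag{6}
$$

The gradient of $f=R(\cdot\,;\mathbf w_s)$ is Lipschitz with constant $L+\lambda\le M$, so $f(\mathbf v+\mathbf u)\le f(\mathbf v)+\langle\nabla f(\mathbf v),\mathbf u\rangle+\frac M2\|\mathbf u\|^2$. Given the past, the stochastic gradient in (3) has mean $\mathbf a_{s,k}$ and variance at most $\sigma^2$. Hence

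$$
c\,\mathbb E\|\mathbf a_{s,k}\|^2\le\mathbb E\big[R(\mathbf v_{s,k};\mathbf w_s)-R(\mathbf v_{s,k+1};\mathbf w_s)\big]+\frac M2\eta_v^2\sigma^2.\tag{7}
$$

These expectations are finite, because the iterates are square integrable and $R$ grows at most quadratically.

The differences in (7) telescope in $k$, and $c>0$. So the average of $2\,\mathbb E\|\mathbf a_{s,k}\|^2$ over $(s,k)$ is at most $\mathcal E_{\rm stat}+\mathcal E_{\rm opt}$. Averaging (6) over $(s,k)$ now proves the bound for the average, and hence for the minimum. ∎

The saving comes from the bracket in (5). The direct route separates $\mathbf a_{s,k}$ from all of $\lambda(\mathbf w_T-\mathbf w_s)$, and then needs an estimate of $\mathbb E\|\mathbf w_T-\mathbf w_s\|^2$. In that difference, noise is correlated with later gradients. Handling this by Cauchy–Schwarz over rounds gives, for constant $\beta_t$, the noise coefficient

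$$
\frac2T\sum_{s=0}^{T-1}(T-s)^2=\frac{(T+1)(2T+1)}3 .
$$

This is at most $T^2$ exactly when $T\ge4$, which matches both the noise term and the hypothesis of (4). In (5), the split that is needed anyway also separates the noise from the later gradients. The distance estimate, the sum of squares and the condition on $T$ disappear, and varying $\beta_t$ needs no extra argument. The condition $\eta\le1/L$ is not used either.

The same proof gives bounds for the iterates and the reference model of the printed statement.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $B$ be its right-hand side. Then*

$$
\min_{0\le t<T}\mathbb E\|\nabla R_i(\mathbf v_t^i;\mathbf w_T)\|^2\le\tau_v(\mathcal E_{\rm stat}+\mathcal E_{\rm opt})+\mathcal E_{\rm ch}+\mathcal E_{\rm glob},\tag{8}
$$

$$
\min_{s,k}\mathbb E\|\nabla R_i(\mathbf v_{s,k}^i;\mathbf w^*)\|^2\le\Big(\sqrt B+\lambda\sqrt{\mathbb E\|\mathbf w_T-\mathbf w^*\|^2}\Big)^2.\tag{9}
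$$

*Proof.* For (8), average (6) over $s$ with $k=0$, and use $\mathbb E\|\mathbf a_{s,0}\|^2\le\sum_k\mathbb E\|\mathbf a_{s,k}\|^2$. For (9), apply the triangle inequality in $L^2$ to $\nabla R_i(\mathbf v;\mathbf w^*)=\nabla R_i(\mathbf v;\mathbf w_T)+\lambda(\mathbf w_T-\mathbf w^*)$. ∎

Corollary 1 of [6] takes $\eta=1/T$, $\beta_t=T$ and $\alpha_j=1/m$. With these choices, a moment bound $\mathbb E|\rho_t^j|^2\le1+C$ gives $\mathcal E_{\rm glob}\le2\lambda^2G^2(1+C)$, as there. The channel noise error, which is constant in that corollary, becomes $2\lambda^2d\sigma_c^2/T$ and tends to zero.

## 5. Numerical Examples

Example $n$ below violates (4) when every correction except (C$n$) is made. The violations hold at every $t\in\{0,\dots,T\}$, whether or not $\mathcal E_{\rm glob}$ includes the summand $l=T$.

Throughout, $T\ge4$ is fixed, $m=L=1$, the CSI is perfect, and $\beta_t=\tau_t^1=1$ with a sufficient power budget. Unless stated otherwise, $d=\tau_v=\eta=G=1$ and $\sigma=\sigma_c=0$. Some examples set $\eta$, $\lambda$ or $\sigma_c$ to zero. Because the updates are Lipschitz and finite in number, both sides of (4) are continuous in these parameters. The strict violations therefore persist for small positive values.

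Let $H$ be the Huber loss, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise.

**Example 1 (reference model).** Take $F_1=H$, $\lambda=1$, $\eta_v=1/2$, $\eta=0$, $w_0=2$ and $v_0=1$. Since $\nabla R_1(1;2)=0$, neither model moves, and the right-hand side is $0$. But $w^*=0$, so the left-hand side is $|\nabla R_1(1;0)|^2=4$.

**Example 2 (statistical error).** Take $F_1=H$ with stochastic gradient $H'(x)+\xi$, where $\xi$ is a uniform random sign. Then $\sigma^2=1$ and $G^2=2$. Let $\lambda=0$, $\eta_v=1/4$ and $v_0=1/\sqrt7$. The iterates stay in $[-1,1]$ and satisfy $v_{t+1}=\frac34v_t-\frac14\xi_t$.

Since $\frac9{16}\cdot\frac17+\frac1{16}=\frac17$, we have $\mathbb Ev_t^2=1/7$ for all $t$, and so $\mathcal E_{\rm opt}=0$. The left-hand side is $1/7$, while the right-hand side is $\sqrt2/16<1/7$.

This example relies on (3) being an SGD step, as described in [6]. If exact gradients are used in (3), our proof gives Theorem 1 with no statistical error, and (C2) is not needed.

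**Example 3 (choice of iterates).** Take $\lambda=0$, $\eta_v=1/2$ and $\tau_v>20$. For $0\le n\le T\tau_v$, put

$$
p_n=(2/3)^{\operatorname{dist}(n,\,\tau_v\mathbb Z)},\qquad x_n=\tfrac12\sum_{r=0}^{n-1}p_r .
$$

Let $F_1'$ interpolate the values $F_1'(x_n)=-p_n$ linearly. To the left of $0$, let it equal $-1$. To the right of $x_{T\tau_v}$, let it rise with slope $1$ until it reaches $1$, and then stay constant. Since $|p_{n+1}-p_n|\le p_n/2=x_{n+1}-x_n$, the assumptions hold with $L=G=1$.

From $v_0=0$, the personalized iterates are the points $x_n$. At every round boundary $p_n=1$, so the left-hand side is $1$. In one round, $F_1$ decreases by at most the distance traveled, which is at most

$$
\tfrac12\Big(1+2\sum_{r\ge1}(2/3)^r\Big)=\tfrac52 .
$$

As $c\ge1/4$, the right-hand side is $\mathcal E_{\rm opt}\le20/\tau_v<1$. This also shows that a factor of order $\tau_v$ is necessary in (8).

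**Example 4 (noise power).** Take $F_1\equiv0$ on $\mathbb R^d$, $G=0$, $\lambda=\sigma_c=1$ and $\mathbf v_0=\mathbf w_0=\mathbf 0$. Then $\mathbb E\|\mathbf w_s\|^2=sd$, and the personalized step of round $s$ decreases $R_1(\cdot\,;\mathbf w_s)$ by $(\eta_v-\eta_v^2/2)\|\mathbf v_s-\mathbf w_s\|^2$.

As $\eta_v\to0$, every $\mathbf v_s$ tends to $\mathbf 0$ in $L^2$, so $\mathcal E_{\rm opt}\to\frac2T\sum_{s<T}sd=(T-1)d$. The left-hand side tends to $Td$ and the right-hand side to $(T-1)d+T^2$. The inequality fails when $d>T^2$ and $\eta_v$ is small.

## 6. Conclusion

The convergence bound for PROAR-PFed needs four corrections, none of which can be omitted. Once they are made, it follows from the identity (5) and the standard descent step. The proof covers non-convex losses, imperfect CSI, varying local steps and varying power control, and it yields a smaller channel noise error under fewer hypotheses.
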